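# Bicriteria Approximation of Lower Tails for Flow-Based Chance Constraints with Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the weighted `alldifferent` constraint with independent, nonnegative random weights of finite support, observed before the variables are assigned. Its satisfaction probability $F(t)$ is the probability that the cheapest assignment costs at most $t$, and it may be exponentially small. Let $F_1(t)$ be the corresponding probability when one variable may stay unassigned. We prove that the Chernoff bound on $F(t)$ exceeds $F_1(t)$ by at most a polynomial factor. This leads to a fully polynomial randomized algorithm that returns a number between $F(t)$ and $F(t)+\varepsilon F_1(t)$. Both results extend to minimum-cost flows whose random arcs have unit capacity. For assignments in which each weight varies within a constant factor, we replace $F_1(t)$ by $F((1+\delta)t)$, in polynomial time for fixed $\delta$. A similar guarantee holds for the upper tail of maximum-weight bipartite matching, without the constant-factor assumption.

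## 1 Introduction

A propagator for a chance constraint has to bound the probability that a partial solution can be completed. When the completion may depend on the observed data, this is a tail probability of the optimal value of a random optimization problem. Enumerating the scenarios takes exponential time. Sampling them takes time inversely proportional to the probability, which is again exponential in general.

Cire, Coban and van Hoeve [4] introduced `chance-alldifferent`. It asks for distinct values whose random weights sum to at most $t$ with probability at least $\alpha$. Their filters compute minimum-cost flows for two particular realizations, the cheapest and the most likely. The first filter detects when no scenario admits a solution. Neither has a guarantee on how closely it bounds the probability of the scenarios that do.

This paper shows that the flow structure gives such a guarantee, however small the probability is. Write $F(t)$ for the probability that some assignment has weight at most $t$. There are three main results.

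First, for arbitrary independent nonnegative weights of finite support, the Chernoff bound on $F(t)$ is at most a polynomial times $F_1(t)$, the probability that all variables but one can be assigned within the same threshold (Theorem 1). The inequality fails by an exponential factor without the free variable.

Second, a number between $F(t)$ and $F(t)+\varepsilon F_1(t)$ can be computed in randomized time polynomial in $1/\varepsilon$ and the binary input length (Theorem 2). This is a fully polynomial randomized approximation scheme (FPRAS) for $F(t)$ whenever $F_1(t)/F(t)$ is polynomially bounded.

Third, if each weight varies within a constant factor, the free variable can be traded for a slightly larger threshold. On every value graph, and for fixed $\delta>0$, error $\varepsilon F((1+\delta)t)$ is achievable in polynomial time (Theorem 3). For maximum-weight matchings, the analogous statement needs no bound on the variation (Theorem 4).

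We do not obtain an FPRAS for $F(t)$ on all instances. The results concern small probabilities of success, and give no relative guarantee for $1-F(t)$.

## 2 Recourse Probabilities and Related Work

General methods for stochastic constraint programs represent scenarios or policy trees explicitly [6, 15]. For one fixed assignment, Li and Shi [11] approximate the success probability with small relative error. Li and Yuan [12] choose an assignment in advance, with a relaxed threshold and an additive error in probability. Our event is instead a union over exponentially many assignments. For identically distributed exponential weights on a complete bipartite graph, its distribution is characterized by Wästlund [16].

The closest algorithms concern reliability. Feng, Fu and Guo [5] give an FPRAS for two-terminal reliability, and show that the complementary probability is #BIS-hard to approximate. OpenAI [14] and Chen and Liu [3] give an FPRAS for counting common bases of two matroids. Chen and Liu apply theirs to the probability that a random bipartite graph has a perfect matching. That is the case of weights in $\{0,\infty\}$, where the threshold plays no role. A threshold creates a new difficulty: exponential tilting can put almost all its mass far from $t$ on both sides, as in Example 1 below.

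We use the method of [14], which works with a paired ground set, transports a single defect, and bounds variances of selected observables. It builds on the learned defect weights of Jerrum, Sinclair and Vigoda [8]. Lemmas 3–6 adapt this method to flow costs, and no novelty is claimed for the method itself. We give full proofs because we need binary costs and defect multipliers other than those used for sampling. These other multipliers are what yield the tail comparisons.

Three further precedents should be mentioned. An error governed by near-perfect matchings appears in [7]. Theorem 1 is a probabilistic counterpart of the patching of Lagrangian solutions for budgeted matching [1]. The alternative between short augmenting paths and small cuts in Section 5.3 follows an idea of Jerrum and Vazirani [9].

## 3 The Chance-Alldifferent Constraint with Recourse

Let $X=\{x_1,\dots,x_n\}$ have domains $D(x_i)\subseteq D$, with $|D|\ge n$. Each edge $e=(x_i,d)$ of the value graph has an independent weight $W_e\in\mathbb Z_{\ge0}\cup\{\infty\}$. Its finitely many values and their rational probabilities are listed in binary. We write $L$ for the input length, including all thresholds.

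Let $C$ be the minimum weight of a matching covering $X$. Let $C_1$ be the minimum weight of a matching with $n-1$ edges. Define

$$F(t)=\Pr(C\le t),\qquad F_1(t)=\Pr(C_1\le t),\qquad B(t)=\inf_{\lambda>0}e^{\lambda t}\,\mathbb E\,e^{-\lambda C}.$$

The constraint with recourse requires $F(t)\ge\alpha$. No fixed assignment or adaptive policy succeeds with probability above $F(t)$. Upper bounds on $F$ therefore also give valid filters for the constraint of [4].

*Example 1.* Let $n$ be even and $D(x_i)=\{d_i,d_{i+1}\}$, with indices modulo $n$. The edge $(x_i,d_i)$ has weight $0$ or $\infty$, with equal probabilities. The edge $(x_i,d_{i+1})$ has weight $1$. There are two assignments, and $F(t)=2^{-n}$ for all $0\le t<n$. By the inequality of arithmetic and geometric means,

$$B(n/2)=\inf_{\lambda>0}\left(2^{-n}e^{\lambda n/2}+(1-2^{-n})e^{-\lambda n/2}\right)\ge2^{-n/2}.$$

Thus the Chernoff bound is exponentially loose, even if the threshold is almost doubled. On the other hand, we may shift $x_1,\dots,x_{n/2}$, omit the next variable, and use $(x_i,d_i)$ for the rest. This gives $F_1(n/2)\ge2^{1-n/2}$. □

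We prove Theorems 1 and 2 for a general *random network*. It has integer supplies summing to zero, finite nonnegative integer lower and upper capacities, and nonnegative integer costs. Among its arcs, $m$ are *random*. Random arc $k$ has capacity bounds $[0,1]$ and is present independently with probability $p_k\in(0,1)$. By adding random loops we may assume $m\ge4$.

For a scenario $\xi$, let $C(\xi)$ be the minimum cost of a feasible flow, or $\infty$ if none exists. Let $C_1(\xi)$ be the minimum when one extra arc of capacity one and cost zero may be added anywhere.

To represent `alldifferent`, give each variable supply one, and join each value to a sink of demand $n$ by an arc of capacity one. Replace an edge $e$ by parallel arcs, one for each finite value $w$ of $W_e$. That arc has cost $w$ and is present with probability $\Pr(W_e=w\mid W_e\ge w)$; it is deterministic if this probability is one. The cost of the cheapest present arc then has the distribution of $W_e$.

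The two definitions of $C_1$ agree. At most one of the $n$ unit paths of a flow uses the extra arc, and the others form a matching. Conversely, the extra arc can take an omitted variable to the sink.

## 4 Accuracy of the Chernoff Bound

**Theorem 1.** *For every random network and every threshold $t$,*
$$F(t)\le B(t)\le 8m^3F_1(t).$$

The proof tilts the scenarios until both sides of $t$ have probability one half. A variance inequality then forces substantial mass onto the boundary between the two sides. Scenarios on that boundary meet the threshold with one extra arc.

### 4.1 Scenario Representation

Replace each random arc $k$ by a *pair* of new nodes $k^0,k^1$. Both have an arc of cost zero to the tail of $k$. Node $k^1$ also has an arc to the head of $k$, at the cost of $k$. Decrease the supply of the tail by one.

Next, add an uncapacitated *penalty arc* of cost $\Pi$ from every original node to every other. The integer $\Pi$ exceeds all thresholds in use and the cost of saturating all original arcs.

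For a set $S$ of $m$ new nodes, let $\omega(S)$ be the minimum flow cost when the nodes of $S$ have supply one and the other new nodes have supply zero. It is a finite nonnegative integer.

We identify a scenario with the set that contains $k^1$ if arc $k$ is present, and $k^0$ otherwise. Sending the unit at $k^1$ to the head of $k$ has the same effect as using arc $k$. Hence $\omega(\xi)=C(\xi)$ when $C(\xi)$ is finite, and $\omega(\xi)\ge\Pi$ otherwise.

Let $T$ be the set of scenarios. For $k\ne j$, let $\Omega_{kj}$ consist of the sets that omit pair $k$, contain both elements of pair $j$, and contain one element of every other pair. We call $T$ and the $\Omega_{kj}$ *classes*, and their members *states*.

A *core at $k$* is a set $R$ with one element of every pair except $k$. Its *cell* is
$$K(R)=\{R+x: x\text{ is a new node outside }R\}.$$
This cell contains two scenarios and one member of each $\Omega_{kj}$. A scenario lies in $m$ cells, and every other state lies in two.

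**Lemma 1.** *If a scenario $\xi$ and a state $S$ share a cell, then $\min\{C_1(\xi),\Pi\}\le\omega(S)$.*

*Proof.* Write $S=R+x$ and $\xi=R+y$, with $y$ in pair $k$. If $\omega(S)<\Pi$, an optimal integer flow for $S$ uses no penalty arc. Its unit from $x$ enters some original node $v$. Instead, send a unit from $y$ to the tail of $k$, and from there to $v$ by the extra arc. The cost does not increase. □

**Lemma 2.** *For $m$-sets $S,S'$ and $x\in S\setminus S'$, there is $y\in S'\setminus S$ such that*
$$\omega(S-x+y)+\omega(S'+x-y)\le\omega(S)+\omega(S').$$

*Proof.* This is the standard exchange argument for flows [13]. Decompose the difference of optimal integer flows for $S$ and $S'$ into unit paths and cycles that agree with it in sign. One path leads from $x$ to some $y\in S'\setminus S$. Subtract it from the first flow and add it to the second. Capacities are respected and the total cost is unchanged. □

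Put $p_{k^1}=p_k$ and $p_{k^0}=1-p_k$. For $\lambda\ge0$, define
$$P(S)=\prod_{x\in S}p_x,\qquad f(S)=P(S)e^{-\lambda\omega(S)}.$$
Let $z$ and $z_{kj}$ be the totals of $f$ on $T$ and $\Omega_{kj}$. Let $\mu$ and $\mu_{kj}$ be the corresponding probability distributions.

We use the following results of Brändén and Huh [2, Section 2 and Theorem 3.14]:

- If $\omega$ has the property in Lemma 2, then $\sum_S q^{\omega(S)}\prod_{x\in S}y_x$ is Lorentzian for $0<q\le1$.
- Lorentzian polynomials are closed under partial differentiation and nonnegative linear substitution.
- The Hessian of a Lorentzian quadratic has at most one positive eigenvalue.

In particular, $\Phi=\sum_Sf(S)\prod_{x\in S}y_x$ is Lorentzian. To *sum out* a pair, identify its two variables, differentiate once in this variable, and set it to zero. This retains the terms with exactly one element of the pair.

### 4.2 A Variance Inequality

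A *partial scenario* $\sigma$ chooses one element from some of the pairs. For unassigned pairs $k,j$, let $z^\sigma$ and $z^\sigma_{kj}$ denote the totals restricted to sets containing $\sigma$.

**Lemma 3.** *For distinct unassigned pairs $i,j,k$,*
$$z^\sigma_{ij}z^\sigma_{ji}\le(z^\sigma)^2,\qquad z^\sigma_{ik}z^\sigma_{kj}\le z^\sigma z^\sigma_{ij}.$$
*Consequently, the product of $z^\sigma_{ij}/z^\sigma$ along any directed cycle is at most one.*

*Proof.* Differentiate $\Phi$ in the elements of $\sigma$ and set their partners to zero. We drop the superscript. Sum out all unassigned pairs except $i,j$, and identify the variables within each of these two. The result is $z_{ji}y_i^2+zy_iy_j+z_{ij}y_j^2$, so $4z_{ij}z_{ji}\le z^2$.

Retaining $i,k,j$ instead and differentiating in $y_j$ gives a quadratic with Hessian

$$\begin{pmatrix}2z_{ki}&z&2z_{kj}\\ z&2z_{ik}&2z_{ij}\\ 2z_{kj}&2z_{ij}&0\end{pmatrix}.$$

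It has exactly one positive eigenvalue. Its determinant, $8(zz_{ij}z_{kj}-z_{ki}z_{ij}^2-z_{ik}z_{kj}^2)$, is therefore nonnegative, which gives the second inequality. That inequality shortens any cycle to length two, where the first applies. □

Choose positive *multipliers* $\kappa_{kj}$. Put $\kappa(S)=\kappa_{kj}$ on $\Omega_{kj}$ and $\kappa(S)=1$ on $T$. For a real function $g$ on the states, define

$$\mathcal E_R(g)=\min_{c\in\mathbb R}\sum_{S\in K(R)}\kappa(S)f(S)(g(S)-c)^2,\qquad \mathcal E(g)=\sum_R\mathcal E_R(g).$$

For the next lemma, let $\sigma$ leave unassigned a pair $k$ and a set $J$ of other pairs. Let $a,b$ be distinct new nodes outside $\sigma$ and outside the pairs in $J$. Each assignment $\tau$ of $J$ gives a core $R_\tau=\sigma\cup\tau$.

Let $Z_a$ be the total $f$-weight of the states $R_\tau+a$. Let $g_a$ be the $f$-weighted mean of $g$ on these states, and $\kappa_a$ their common multiplier. Define $Z_b,g_b,\kappa_b$ likewise. For $j\in J$, let $V_j$ be the total $f$-weight of the sets consisting of $\sigma+a+b$ and one element of each pair in $J-j$.

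**Lemma 4.** *With this notation,*
$$(g_a-g_b)^2\le\left(\frac1{\kappa_aZ_a}+\frac1{\kappa_bZ_b}+\sum_{j\in J}\frac{2V_j}{\kappa_{kj}Z_aZ_b}\right)\sum_\tau\mathcal E_{R_\tau}(g).$$

*Proof.* Number $J$ as $1,\dots,r$, and place the indices $a,b$ before these. Put $S_a(\tau)=R_\tau+a$ and $S_b(\tau)=R_\tau+b$. For $j\in J$, obtain $S_j(\tau)$ from $R_\tau$ by adding the other element of pair $j$. This state does not depend on $\tau_j$.

For an assignment $\tau$ of an initial segment of $J$, let $Z_i(\tau)$ be the total weight of the distinct states $S_i$ arising from its extensions. Suppose $\tau$ has length $j-1$ and pair $j$ is $\{x,y\}$. Then $Z_i(\tau)=Z_i(\tau x)+Z_i(\tau y)$ for $i\ne j$, while $Z_j(\tau x)=Z_j(\tau y)=Z_j(\tau)$.

Define $u_a=1/Z_a$, $u_b=-1/Z_b$, and recursively

$$u_j(\tau x)=-\frac{\sum_{i<j}u_iZ_i(\tau x)}{Z_j(\tau)},$$

with the same formula for $y$. Thus $u_j$ depends only on the first $j$ choices, and $\sum_{i\le j}u_iZ_i=0$ after $j$ choices. The corresponding identity after $j-1$ choices gives $u_j(\tau y)=-u_j(\tau x)$.

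For a complete $\tau$ we have $\sum_iu_if(S_i)=0$. Changing $\tau_j$ negates $u_j$ and preserves $S_j$. Hence, for arbitrary constants $c_\tau$,

$$g_a-g_b=\sum_\tau\sum_i u_if(S_i)\bigl(g(S_i)-c_\tau\bigr).$$

The sums $\sum_\tau u_i^2f(S_i)$ for $i=a,b$ are $1/Z_a$ and $1/Z_b$. By Cauchy–Schwarz, it remains to prove that

$$\sum_\tau u_j^2f(S_j)\le\frac{2V_j}{Z_aZ_b}\qquad(j\in J).\tag{1}$$

Fix $\tau$ of length $j-1$. Differentiate $\Phi$ in $\sigma\cup\tau$ and sum out the pairs after $j$. Keep the variables $a,b,x,y$ and the unchosen element of each earlier pair of $J$, and set the rest to zero. The Hessian $A$ of this quadratic has zero diagonal, and

$$A_{ix}=Z_i(\tau x),\qquad A_{iy}=Z_i(\tau y),\qquad A_{xy}=Z_j(\tau).$$

Let $v=u_j(\tau x)$. Extend $(u_i)_{i<j}$ to a vector $\bar u$ by $\bar u_x=-v$ and $\bar u_y=v$. Then $(A\bar u)_x=(A\bar u)_y=0$. So $\bar u$ is $A$-orthogonal to $e_x+e_y$, on which the form is positive. Since $A$ has only one positive eigenvalue,

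$$0\ge\bar u^{\mathsf T}A\bar u=\sum_{i,i'<j}u_iu_{i'}A_{ii'}+2v^2Z_j(\tau).$$

Now sum over all $\tau$ of length $j-1$. The last term sums to the left side of (1). If $i<i'$ and $i'\in J$, changing $\tau_{i'}$ negates $u_{i'}$ and preserves both $u_i$ and $A_{ii'}$. All such terms cancel. The terms with $\{i,i'\}=\{a,b\}$ sum to $-2V_j/(Z_aZ_b)$. This proves (1). □

Call the multipliers *admissible* if their product along every directed cycle is at least one.

**Lemma 5.** *For admissible multipliers, $z\operatorname{Var}_\mu(g)\le2m\,\mathcal E(g)$.*

*Proof.* We reveal a scenario along a decision tree. At a node $\sigma$, draw an arc $j\to k$ between unassigned pairs whenever $z^\sigma_{jk}>z^\sigma\kappa_{kj}$. By Lemma 3 and admissibility, this digraph is acyclic. Reveal a pair $k=\{a,b\}$ with no incoming arc.

In Lemma 4 we now have $Z_a+Z_b=z^\sigma$ and $V_j=z^\sigma_{jk}\le z^\sigma\kappa_{kj}$. Therefore

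$$\frac{Z_aZ_b}{z^\sigma}(g_a-g_b)^2\le2m\sum_\tau\mathcal E_{R_\tau}(g).$$

By the law of total variance, the left sides sum to $z\operatorname{Var}_\mu(g)$ over the tree. No core occurs twice on the right. Indeed, two tree nodes contained in the same core at $k$ lie on one branch, and a branch reveals $k$ only once. □

### 4.3 Proof of Theorem 1

Markov's inequality gives $F(t)\le B(t)$. If $F(t)=0$, letting $\lambda\to\infty$ gives $B(t)=0$. If $F(t)\ge1/2$, then $B(t)\le1\le2F_1(t)$. Assume from now on that $0<F(t)<1/2$.

Take all multipliers equal to one, and let $g$ be the indicator of $\omega\le t$. A cell on which $g$ vanishes contributes nothing to $\mathcal E(g)$. In any other cell, choosing $c=1$ gives

$$\mathcal E_R(g)\le\sum_{S\in K(R):\ \omega(S)>t}f(S)\le e^{-\lambda t}\sum_{S\in K(R)}P(S)\le m\,e^{-\lambda t}P(R).\tag{2}$$

By Lemma 1, both scenarios in such a cell have $C_1\le t$. Their probabilities sum to $P(R)$. For each $k$, the relevant cores at $k$ therefore have total probability at most $F_1(t)$. Lemma 5 yields

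$$ze^{\lambda t}\,\mu(\omega\le t)\,\mu(\omega>t)\le2m^3F_1(t).\tag{3}$$

This inequality holds for every $\lambda\ge0$ and did not use the assumption on $F(t)$.

The probability $\mu(\omega\le t)$ is continuous in $\lambda$. It equals $F(t)$ at zero and tends to one. Choose $\lambda$ at which it is $1/2$. Since $\omega\le C$ on scenarios, (3) gives $B(t)\le ze^{\lambda t}\le8m^3F_1(t)$. □

## 5 Filtering the Constraint with Recourse

Each randomized subroutine below has an accuracy parameter $\eta$ and fails with probability at most $\eta$. We choose $\eta$ small enough for a union bound over all calls. Exponential quantities are stored by their logarithms and evaluated to polynomially many bits.

### 5.1 Sampling Tilted Scenarios

Let $P_*=\prod_k\min\{p_k,1-p_k\}$ and $\gamma=1/\lceil\log_2(1/P_*)\rceil$. Let $\bar\omega\ge1$ be an upper bound on $\omega$ of polynomial bit length. The *schedule* is

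$$\lambda_0=0,\qquad\lambda_1=1/(2\bar\omega),\qquad\lambda_{i+1}=(1+\gamma)\lambda_i,$$

ending at the first value that is at least $\ln(2/P_*)$. It has polynomial length. Write $\mu^i$ for $\mu$ at $\lambda_i$.

For a class $h$, let $\omega_h$ be the minimum of $\omega$ on $h$. It is attained by choosing $k^1$ in every free pair, so one flow computation finds it. Let $\zeta_h(\lambda)$ be the $P$-weighted mean of $e^{-\lambda(\omega-\omega_h)}$ on $h$. For $\lambda\ge0$ it lies in $[P_*,1]$.

With $s_i=\lambda_{i+1}-\lambda_i$, we have

$$\zeta_h(\lambda_i+s_i)\ge\tfrac12\zeta_h(\lambda_i),\qquad\zeta_h(\lambda_i-s_i)\le2\zeta_h(\lambda_i).\tag{4}$$

For $i=0$ this follows from the choice of $\lambda_1$. For $i\ge1$, Jensen's inequality compares the two left sides with $\zeta_h(\lambda_i)^{1\pm\gamma}$, and $P_*^\gamma\ge1/2$. Since $\zeta_T$ is nonincreasing, it follows that

$$\mu^{i+1}\le2\mu^i,\qquad\sum_\xi\frac{\mu^i(\xi)^2}{\mu^{i+1}(\xi)}=\frac{\zeta_T(\lambda_i-s_i)\,\zeta_T(\lambda_i+s_i)}{\zeta_T(\lambda_i)^2}\le2.\tag{5}$$

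**Lemma 6.** *For every $\lambda$ in the schedule, one can estimate $z$ within a factor $1\pm\eta$, and sample from $\mu$ and from each $\mu_{kj}$ within total variation distance $\eta$, in time polynomial in $L$ and $1/\eta$.*

*Proof.* **The chain.** Suppose first that we know multipliers satisfying
$$z/z_{kj}\le\kappa_{kj}\le16z/z_{kj}.\tag{6}$$
They are admissible by Lemma 3. Let $\pi$ be the distribution on states proportional to $\kappa f$. Its normalizing constant is at most $16m^2z$, and every class has mass at least $1/(16m^2)$.

From a state, select each cell containing it with probability $1/m$, and resample from $\pi$ conditioned on that cell. With the remaining probability, stay. The kernel $\Psi$ is a nonnegative combination of orthogonal projections in $L^2(\pi)$, plus a nonnegative diagonal. It is thus reversible and positive semidefinite. Its Dirichlet form $\mathcal D$ satisfies $\mathcal E(g)\le16m^3z\,\mathcal D(g)$.

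**Class means.** Let $g_T$ and $g_{kj}$ be the means of $g$ under $\mu$ and $\mu_{kj}$. Choose $a$ in pair $k$ and $e$ in pair $j$ so that the scenarios containing both have weight at least $z/4$. Apply Lemma 4 with $\sigma=\{e\}$ and with $b$ the partner of $e$. Here $Z_b=z_{kj}$ and $V_l\le z_{lj}$. By (6) and Lemma 3,

$$(g_a-g_{kj})^2\le\left(\frac5z+\sum_{l\ne k,j}\frac{8z_{kl}z_{lj}}{z^2z_{kj}}\right)\mathcal E(g)\le\frac{8m}z\,\mathcal E(g).$$

Also $(g_a-g_T)^2\le4\operatorname{Var}_\mu(g)\le8m\,\mathcal E(g)/z$. Hence $(g_{kj}-g_T)^2\le32m\,\mathcal E(g)/z$.

**Convergence.** Let $\varphi$ take values in $[0,1]$ and be constant on each $\Omega_{kj}$. Center $g$ at $g_T$ and sum over the classes. The preceding bounds and Lemma 5 give

$$|\operatorname{Cov}_\pi(\varphi,g)|\le\sqrt{32m\,\mathcal E(g)/z}\le\sqrt{512m^4\,\mathcal D(g)}.$$

Take $g=\Psi^{2s}\varphi$. Then $\mathcal D(g)\le\max_{0\le x\le1}x^{4s}(1-x)\le1/(4s)$, and so
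$$\operatorname{Var}_\pi(\Psi^s\varphi)\le12m^2/\sqrt s.$$

Run the chain for $\lambda_{i+1}$ from $\xi\sim\mu^i$. By (5), the initial density has squared $L^2(\pi)$ norm at most $32m^2$. Cauchy–Schwarz gives

$$\mathbb E\,\bigl|\Psi^s\varphi(\xi)-\mathbb E_\pi\varphi\bigr|\le20m^2s^{-1/4}.\tag{7}$$

This applies to the indicator of any class and of any subset of $T$. It lets us estimate all class masses from independent runs.

It also gives a transition from $\mu^i$ to approximately $\mu^{i+1}$. Make polynomially many independent $s$-step runs from the same $\xi$. Return the first endpoint in $T$, or $\xi$ if there is none. Given $\xi$ and success, the output lies in $A\subseteq T$ with probability $\Psi^s(\xi,A)/\Psi^s(\xi,T)$. By (7), Markov's inequality and $\pi(T)\ge1/(16m^2)$, polynomial $s$ gives any prescribed inverse-polynomial error, uniformly in $A$.

**Annealing.** At $\lambda_0$ we have $z=1$ and $z_{kj}=p_j(1-p_j)$, and $\mu^0$ is a product distribution. In general,

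$$\frac z{z_{kj}}=\frac{e^{-\lambda(\omega_T-\omega_{\Omega_{kj}})}}{p_j(1-p_j)}\cdot\frac{\zeta_T(\lambda)}{\zeta_{\Omega_{kj}}(\lambda)}.$$

The first factor is known. By (4), the second changes by a factor of at most two per step. Estimates within a factor $\sqrt2$ at $\lambda_i$ therefore give multipliers satisfying (6) at $\lambda_{i+1}$. We restore accuracy $\sqrt2$ there by estimating $\pi(\Omega_{kj})/\pi(T)=\kappa_{kj}z_{kj}/z$.

To draw an independent sample from $\mu^i$, pass a fresh sample from $\mu^0$ through the stored transitions. Total variation errors add along the schedule, so the total work is polynomial.

Each ratio $\zeta_T(\lambda_{i+1})/\zeta_T(\lambda_i)$ is at least $1/2$ and is the $\mu^i$-mean of $e^{-s_i(\omega-\omega_T)}\in[0,1]$. Multiplying estimates of these ratios estimates $z$.

Finally, fix both elements of pair $j$ and delete pair $k$. The resulting cost function on $m-2$ pairs still satisfies Lemma 2, and its class minima are computed in the same way. These are the only structural properties used above. Its scenarios are the members of $\Omega_{kj}$, so the same algorithm samples from $\mu_{kj}$. □

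### 5.2 Filtering with One Free Variable

**Lemma 7.** *The following can be done in time polynomial in $L$ and $1/\eta$.*

*(a) If $F(t)>0$, find $\lambda$ in the schedule such that either $\lambda=0$ and $F(t)\ge1/4$, or $1/4\le\mu(\omega\le t)\le3/4$.*

*(b) Given $\lambda$ in the schedule and a membership test for an event $\mathcal A$, estimate $\Pr(\mathcal A,\ C\le t)$ from above, with error at most $\eta ze^{\lambda t}$. The event may also involve further independent random arcs.*

*Proof.* (a) Estimate $\mu^i(\omega\le t)$ within $0.05$ for successive $i$, and stop at the first estimate that is at least $0.3$. This happens because $\omega$ is integral, so that $\mu(\omega>t)\le e^{-\lambda}/P_*\le1/2$ at the end of the schedule. At the stopping point the true value is at least $1/4$. If $i>0$, it is at most $2\cdot0.35$ by (5).

(b) Drawing any further arcs from their own distributions, we have
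$$\Pr(\mathcal A,\ C\le t)=ze^{\lambda t}\;\mathbb E_\mu\!\left[e^{\lambda(\omega-t)}\,\mathbf 1_{\omega\le t}\,\mathbf 1_{\mathcal A}\right].$$
The variable in brackets lies in $[0,1]$. Estimate its mean and $z$ by Lemma 6, and round both estimates up by their error bounds. □

**Theorem 2.** *For every random network, there is a randomized algorithm, polynomial in $L$ and $1/\varepsilon$, that with probability at least $3/4$ returns $\widetilde F$ with*
$$F(t)\le\widetilde F\le F(t)+\varepsilon F_1(t).$$

*Proof.* One flow computation with all arcs present decides whether $F(t)=0$. If so, return zero. Otherwise choose $\lambda$ by Lemma 7(a). In the first case of that lemma, $ze^{\lambda t}=1\le4F(t)$. In the second, (3) applies. In both cases
$$ze^{\lambda t}\le11m^3F_1(t).\tag{8}$$
Apply Lemma 7(b) to the sure event with $\eta\le\varepsilon/(11m^3)$. □

To filter a value $d$, restrict $D(x_i)$ to $\{d\}$ and remove $d$ if $\widetilde F<\alpha$. Taking the median of repeated runs makes an incorrect removal exponentially unlikely. If $d$ survives, then with the same confidence the restricted instance has $F_1(t)\ge\alpha/(1+\varepsilon)$. The running time depends on $\alpha$ only through its encoding length.

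**Corollary 1.** *Suppose every pair in $X\times D$ is allowed and has weight zero with probability at least $1/K$. Then $F(t)$ can be approximated within a factor $1+\varepsilon$ in randomized time polynomial in $L$, $K$ and $1/\varepsilon$.*

*Proof.* Consider the event that $X-x_i$ can be matched into $D-d$ with weight at most $t$. It is independent of $W_{(x_i,d)}$, so its probability is at most $KF(t)$. These events cover $\{C_1\le t\}$. Hence $F_1(t)\le n|D|KF(t)$, and Theorem 2 applies. □

### 5.3 Filtering with a Relaxed Threshold

We now consider `alldifferent` on an arbitrary value graph, with all weights finite. Let $b_e$ be the largest possible value of $W_e$, and write $b(M)=\sum_{e\in M}b_e$.

**Theorem 3.** *Let $Q\ge\Delta>0$ be given, and suppose $b(M)\le Q$ for every assignment $M$ that has weight at most $t$ with positive probability. In time $L^{O(Q^2/\Delta^2)}\operatorname{poly}(1/\varepsilon)$, one can compute $\widetilde F$ such that, with probability at least $3/4$,*
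$$F(t)\le\widetilde F\le F(t)+\varepsilon F(t+2\Delta).$$
*In particular, suppose $t>0$, $0<\delta\le1$ and $\max W_e\le\rho\min W_e$ for every edge, where $\rho\ge1$. Then error $\varepsilon F((1+\delta)t)$ is achievable in time $L^{O(\rho^2/\delta^2)}\operatorname{poly}(1/\varepsilon)$.*

The second statement is the case $Q=\rho t$, $\Delta=\delta t/2$. Different edges may have arbitrarily different scales. For arbitrary weights in $[0,b]$, one may instead take $Q=nb$ and obtain error $\varepsilon F(t+\delta nb)$.

By adding dummy variables with zero weights, we may assume that assignments are perfect matchings. Let $H$ be a subgraph that has a perfect matching, and let $F_H$ denote its distribution function. A matching $N$ that misses exactly two vertices of $H$ is *stuck* if $b(M\setminus N)>\Delta$ for every perfect matching $M$ of $H$.

The algorithm either certifies that the Chernoff bound is accurate enough, or finds a stuck matching and uses it to split the graph.

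**Lemma 8.** *If $F_H(t)>0$, one can find in randomized polynomial time either a stuck matching of $H$, or a value $\lambda$ in the schedule for $H$ such that*
$$ze^{\lambda t}\le32m^3F_H(t+2\Delta).$$

*Proof.* Apply Lemma 7(a) at the threshold $t'=t+\Delta$. Its first case gives the inequality at once. Assume therefore that the indicator $g$ of $\omega\le t'$ has $\operatorname{Var}_\mu(g)\ge3/16$.

Call a scenario *defective* if $C>C_1+\Delta$. In such a scenario, a matching $N$ attaining $C_1$ is stuck, since every perfect matching $M$ has weight at most $C_1+b(M\setminus N)$. Call a state *bad* if it shares a cell with a defective scenario. This can be tested in polynomial time.

Draw polynomially many samples from every class by Lemma 6. If a bad state appears, return a stuck matching. Otherwise return $\lambda$. Except with small failure probability, the latter happens only if bad states have probability at most $\theta=1/(32m^4)$ within each class. We assume this bound.

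All scenarios are feasible, so Lemma 1 gives $C_1(\xi)\le\omega(S)$ whenever $\xi$ and $S$ share a cell. Let $S\in\Omega_{kj}$ not be bad, and put $R=S-j^1$. Both scenarios $\xi\supset R$ satisfy $\omega(\xi)\le\omega(S)+\Delta$. Thus

$$f(S)\le P(R)e^{-\lambda\omega(S)}\le e^{\lambda\Delta}\sum_{\xi\supset R}f(\xi).$$

Summing over these states gives $z_{kj}\le\Gamma z$, where $\Gamma=2e^{\lambda\Delta}$.

Now choose $\kappa_{kj}=\min\{z/z_{kj},\Gamma\}$. These multipliers are admissible. A simple cycle with no multiplier equal to $\Gamma$ is covered by Lemma 3. Otherwise, deleting its $r$ arcs of multiplier $\Gamma$ leaves $r$ paths. A nontrivial path from $k$ to $j$ has product at least $z/z_{kj}\ge1/\Gamma$ by Lemma 3, and a trivial path has product one.

Bound $\mathcal E(g)$ as in (2), separating the bad states from the rest. There are at most $m^2$ classes, each of $\kappa f$-weight at most $z$, and a state lies in at most $m$ cells. So bad states contribute at most $m^3\theta z$.

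If any other state contributes in a cell, both scenarios of that cell have $C_1\le t'$ and are not defective. They therefore have $C\le t+2\Delta$. Since $\kappa\le\Gamma$, these contributions total at most $\Gamma m^2e^{-\lambda t'}F_H(t+2\Delta)$. Lemma 5 now gives

$$\frac{3z}{16}\le\frac z{16}+4m^3e^{-\lambda t}F_H(t+2\Delta),$$

which is the required inequality. □

For the splitting step, we keep a partition of the vertices of $H$ into *blocks*, with no edges between different blocks. A block is *heavy* if each of its perfect matchings has $b$-weight at least $\Delta/4$.

**Lemma 9.** *Suppose $b_e\le\Delta/8$ on all edges of $H$, and let $N$ be stuck. In time $L^{O(Q/\Delta)}$ one can construct spanning subgraphs of $H$ with the following properties. Every perfect matching $M$ of $H$ with $b(M)\le Q$ lies in one of them. Each has such a matching, and each has more heavy blocks than $H$.*

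*Proof.* Every block has equally many variables and values. The variable $x_0$ and the value $y_0$ missed by $N$ therefore lie in one block $U$.

Within $U$, direct each edge outside $N$ from its variable to its value, with length $b_e$. Direct the edges of $N$ the other way, with length zero. Let $d$ denote distance from $x_0$. Since $N$ is stuck, $d(y_0)>\Delta$. The two ends of an edge of $N$ have equal distance, so every edge $e=(x,y)$ satisfies $d(y)\le d(x)+b_e$.

For $0\le s\le\Delta$, the set $U_s=\{v\in U:d(v)\le s\}$ has exactly one more variable than values. Say that $(x,y)$ *leaves* $U_s$ if $d(x)\le s<d(y)$. Every perfect matching has at least one leaving edge, and exactly one fewer edge crossing in the opposite direction. An edge $e$ leaves $U_s$ for an interval of levels of length at most $b_e$.

If $b(M)\le Q$, averaging gives a level $s\in[3\Delta/8,5\Delta/8]$ at which $M$ has at most $8Q/\Delta$ crossing edges. Enumerate the distinct sets $U_s$ in this range and all matchings of at most that many crossing edges. For each choice, make every chosen edge a block. Let the remaining vertices of $U_s$ and of $U\setminus U_s$ form two further blocks. Delete all edges between blocks. Discard the result if it has no perfect matching of $b$-weight at most $Q$. This proves the covering property.

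A perfect matching of a retained graph still leaves $U_r$ for every $r\in[0,\Delta]$. Its leaving edges for $r\le\Delta/4$ have both ends at distance at most $3\Delta/8$. They lie in the first of the two further blocks, and have total $b$-weight at least $\Delta/4$. Its leaving edges for $r\ge3\Delta/4$ have both ends at distance greater than $5\Delta/8$, which gives the same bound for the second block. Thus $U$ has been replaced by at least two heavy blocks. □

*Proof of Theorem 3.* An assignment that meets the threshold uses at most $8Q/\Delta$ edges with $b_e>\Delta/8$. Enumerate all matchings $Y$ of at most that many parallel arcs representing such edges. Let $P_Y$ be the probability that all arcs of $Y$ are present, and put $t_Y=t-\operatorname{cost}(Y)$. Delete the vertices of $Y$ and all edges with $b_e>\Delta/8$, and regard the remaining graph as one block.

Process such a graph $H$ recursively. If $F_H(t_Y)=0$, discard it. Otherwise run Lemma 8 at threshold $t_Y$. If a stuck matching is returned, recurse on the subgraphs from Lemma 9. If $\lambda$ is returned, make $(Y,H,\lambda)$ a leaf.

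A graph with a perfect matching of $b$-weight at most $Q$ has at most $4Q/\Delta$ heavy blocks. This bounds the depth, so there are $L^{O(Q^2/\Delta^2)}$ recursion nodes in all.

For leaf $i$, let $\mathcal A_i$ be the event that $Y_i$ is present and $H_i$ has a perfect matching of weight at most $t_{Y_i}$. By the covering property, the union of these events is $\{C\le t\}$. The arcs of $Y_i$ are independent of those of $H_i$, so Lemma 8 gives

$$P_{Y_i}\,z_i\,e^{\lambda_it_{Y_i}}\le32m^3P_{Y_i}F_{H_i}(t_{Y_i}+2\Delta)\le32m^3F(t+2\Delta),\tag{9}$$

where $z_i,\lambda_i$ now denote the values at leaf $i$. As in the union estimator of [10], write

$$F(t)=\sum_i\Pr\Bigl(\mathcal A_i\setminus\bigcup_{l<i}\mathcal A_l\Bigr).$$

Estimate term $i$ from above by conditioning on the presence of $Y_i$ and applying Lemma 7(b) to $H_i$. Membership in the earlier events is tested by matching computations. The error is at most $\eta$ times the left side of (9). With $r$ leaves, it suffices to take $\eta\le\varepsilon/(32m^3r)$. □

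When gains are maximized and variables may stay unmatched, no splitting is needed.

**Theorem 4.** *Let the edges of a bipartite graph have independent nonnegative integer gains with listed finite supports. Let $G(t)$ be the probability that some matching has gain at least $t$. For $t>0$ and $0<\delta<1$, one can compute in time $L^{O(1/\delta)}\operatorname{poly}(1/\varepsilon)$ a number $\widetilde G$ such that, with probability at least $3/4$,*
$$G(t)\le\widetilde G\le G(t)+\varepsilon G((1-\delta)t).$$

*Proof.* Represent each gain as the largest of independently present parallel arcs, using the construction of Section 3 in decreasing order. Call an arc *large* if its gain exceeds $h=\lfloor\delta t\rfloor$. A matching of gain at least $t$ has a submatching of gain at least $t$ with at most $\lceil1/\delta\rceil$ large arcs. Enumerate the possible sets $Y$ of these arcs.

For each $Y$, delete its vertices and all large arcs. Give each remaining arc cost $h$ minus its gain. Give each of the $n'$ remaining variables a private value of cost $h$. Then $Y$ extends to gain at least $t$ exactly when
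$$C\le t_Y:=n'h-t+\operatorname{gain}(Y).$$
Discard $Y$ if this has probability zero.

An omitted variable can take its private value, so $C\le C_1+h$. By (8), the value $\lambda$ from Lemma 7(a) satisfies
$$P_Y\,ze^{\lambda t_Y}\le11m^3P_Y\Pr(C\le t_Y+h)\le11m^3G((1-\delta)t).$$
Estimate the union over $Y$ as in the proof of Theorem 3. □

### 5.4 Other Flow-Based Constraints

Theorems 1 and 2 were proved for arbitrary random networks, with deterministic capacities in binary. They therefore cover every constraint with a minimum-cost flow representation in which costs are nonnegative and independent random weights lie on unit-capacity arcs.

For the weighted cardinality constraint, place the cardinality bounds on the arcs into the sink and replace edges by parallel arcs as before. In other networks, put a deterministic arc of capacity one in series with each bundle of parallel arcs. In each case, $F_1$ refers to one extra free unit arc in the resulting network.

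## 6 Conclusion and Future Work

For independent nonnegative weights, the Chernoff bound on the optimal assignment cost is accurate up to a polynomial factor and one unassigned variable. This gives fully polynomial filtering with a guarantee at every probability level. When each weight varies within a constant factor, a small relaxation of the threshold can replace the unassigned variable. The polynomial exponents are large, and we make no claim about practical running times.

Two questions remain. One is whether the constant-factor assumption can be dropped from the guarantee $\varepsilon F((1+\delta)t)$. The other is whether $F(t)$ has an FPRAS on all instances. The latter would also approximately count perfect matchings within a budget. Indeed, if each edge has a fixed weight with probability $p$ and is absent otherwise, then $F(t)/p^n$ tends to that number as $p\to0$.
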